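\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\val}{\mathsf{val}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\osigma}{\overline{\sigma}}
\newcommand{\oiota}{\overline{\iota}}

\title{A Short Proof that Incentive Equilibria Exist\\ in Mean-payoff Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In an incentive equilibrium, a leader recommends strategies to her followers and pays them enough to comply, while keeping as much as possible for herself. Gupta, Schewe, Trivedi, Deepak, and Padarthi showed that such equilibria exist in finite turn-based mean-payoff games with pure strategies. We give a shorter proof, in which the leader maximises a continuous function over the closure of the edge frequencies of closed walks. Apart from the positional determinacy of two-player games, it needs one convergent subsequence and one concatenation of walks. The equilibrium obtained is subgame perfect for the followers. We also give short proofs of the accompanying complexity results. Deciding whether the leader can reach a given payoff is NP-complete, and for a fixed number of players her optimal payoff is as hard to compute as the value of a two-player mean-payoff game. Our reduction shows that, with rewards in $\{0,1\}$ and an unbounded number of players, it is NP-hard even to tell an optimum of $1$ from an optimum of at most $0$.
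\end{abstract}

\section{Introduction}
A mean-payoff game is played by moving a token through a finite directed graph. The owner of the current vertex chooses the next edge, and each player is interested in the long-run average of his own rewards. With two opposed players, these games have positional optimal strategies~\cite{EM79,GKK88}. With more players, one looks instead for strategy profiles that nobody wants to leave.

Gupta et al.~\cite{GSTDP16} give the choice of the profile to one player, the \emph{leader}, who may also transfer payoff to the other players, her \emph{followers}. An \emph{incentive equilibrium} is an offer that is best for her among those that no follower gains from rejecting on his own. Their central result is that a best offer exists. The following example shows why this needs an argument.

\begin{example}
\label{ex:limit}
There are two followers, and we list rewards in the order leader, first follower, second follower. At the start, each follower in turn may move the token to a sink, whose self-loop has the rewards $(0,1,1)$. If both decline, the token enters a pair of vertices $a,b$ owned by the leader. The self-loop at $a$ has the rewards $(2,2,0)$, the self-loop at $b$ has $(2,0,2)$, and the edges between $a$ and $b$ have $(0,0,0)$.

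To keep the token out of the sink, the leader must grant both followers a payoff of $1$. If she settles in one loop, she has to pay one of them $1$. If she alternates periodically, she loses on the connecting edges. Thus no eventually periodic play gives her $2$, but the continuation $a\,b\,a^2b^2a^3b^3\cdots$ does. Her optimum is attained only by a limit of periodic behaviours. \qed
\end{example}

\noindent\emph{\textbf{Related Work.}}
The proof in~\cite{GSTDP16} follows the treatment of leader equilibria by Gupta and Schewe~\cite{GS13}. After reducing stability to inequalities on a play, it sets up a linear program for plays whose edge frequencies converge. It realises a solution by a controller that tracks the frequencies at each vertex, and by a second controller that switches between the components of the support. A further theorem compares all other plays with these. The related analyses of multi-dimensional averages also rest on a polyhedral description of what can be achieved. Ummels and Wojtczak~\cite{UW11} use flows and Euler circuits in their study of Nash equilibria, and Alur et al.~\cite{ADMW09} and Chatterjee et al.~\cite{CDEHR10} use convex hulls of cycle means.

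We borrow several ideas from this work. Lemma~\ref{lem:sustain} is a version of Lemmas~1 and~2 of~\cite{GSTDP16}. It combines the usual threat strategies (see~\cite{TR97}) with their idea of paying those who carry out a threat. Concatenating closed walks with growing repetitions is a standard device, and occurs in the proof of Theorem~3 of~\cite{GSTDP16}. Lemma~\ref{lem:flow} is a standard use of Euler's theorem, and a similar perturbation of flows is used for Markov decision processes in~\cite{BBCFK11}. Our hardness proof adapts the ring of clauses from~\cite[Theorem~9]{UW11}. An inapproximability result for leader equilibria is in~\cite{GS13}.

\smallskip\noindent\emph{\textbf{Contributions.}}
We reprove the existence and complexity theorems of~\cite{GSTDP16} in their original setting of finite turn-based arenas, rational rewards, and pure strategies. The simplification comes from optimising over a set that is compact by definition: the closure of the frequency vectors of closed walks. Every play is dominated by a point of such a set, and every point is realised by a play. The existence proof therefore needs no linear program, no decomposition into cycles or components, and neither of the two controllers. It also treats all plays at once, whether or not their frequencies converge.

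The linear program is needed only for the algorithms, and we derive it afterwards in a few lines. For hardness, a single ring replaces the three-phase reduction of~\cite{GSTDP16}. It covers every threshold in $(0,1]$, including their threshold $1-1/n$ for $n\geq 2$.

\smallskip\noindent\emph{\textbf{Organisation.}}
Section~\ref{sec:def} fixes the definitions. Section~\ref{sec:exist} proves existence and derives the algorithms, and Section~\ref{sec:dis} concludes. The hardness reduction is in the appendix.

\section{Incentive equilibrium}
\label{sec:def}
We use the model of~\cite{GSTDP16}.

\begin{definition}[Multi-player Mean-Payoff Game]
A multi-player mean-payoff game (MMPG) consists of a finite set $P$ of players with a leader $l\in P$, a finite directed graph $(V,E)$ in which every vertex has a successor, an initial vertex $v_0$, a partition $(V_p)_{p\in P}$ of $V$, and reward functions $r_p\colon E\to\mathbb Q$ for $p\in P$. The members of $F=P\setminus\{l\}$ are the followers.
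\end{definition}

A \emph{history} is a finite walk from $v_0$, and a \emph{play} is an infinite one. A \emph{strategy} of $p$ selects a successor after each history that ends in $V_p$. A \emph{profile} $\osigma$ consists of one strategy per player, and determines a play. An \emph{incentive profile} $\oiota=(\iota_p)_{p\in F}$ assigns a payment $\iota_p(h)\geq 0$ to each follower $p$ at each history $h$.\footnote{As in the examples and constructions of~\cite{GSTDP16}, a follower can be paid in every step, no matter who moves.} For a play $\pi=v_0v_1\cdots$, put
\[
r_p(\pi)=\liminf_{n\to\infty}\frac1n\sum_{i<n}r_p(v_i,v_{i+1}),
\qquad
\iota_p(\pi)=\liminf_{n\to\infty}\frac1n\sum_{i<n}\iota_p(v_0\cdots v_i).
\]
The payoff of a follower $p$ is $r_p(\pi)+\iota_p(\pi)$, and the payoff of the leader is $r_l(\pi)-\sum_{p\in F}\iota_p(\pi)$. These averages do not depend on the first finitely many terms, which we use without further mention.

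\begin{definition}[Incentive Equilibrium]
A pair $(\osigma,\oiota)$ is an \emph{incentive strategy profile} (ISP) if no follower can increase his payoff by changing only his own strategy. It is \emph{subgame perfect} if this also holds when the game is continued from an arbitrary history. It is \emph{well behaved} if every edge has a limit frequency in its play. An \emph{incentive equilibrium} is an ISP whose payoff for the leader is maximal among all ISPs.
\end{definition}

The only result from game theory that we need is the positional determinacy of two-player mean-payoff games (2MPGs)~\cite{EM79,GKK88}. Applied to the game of a player $p\in P$ against all others, it provides values $\val_p\colon V\to\mathbb Q$ and a choice $\mu^p\colon V\to V$ of successors such that, for every infinite walk $\pi$ from any vertex $v$,
\begin{itemize}
\item[(D1)] if the moves of $p$ follow $\mu^p$, then $r_p(\pi)\geq\val_p(v)$, and
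\item[(D2)] if the moves of all other players follow $\mu^p$, then $r_p(\pi)\leq\val_p(v)$.
\end{itemize}
In particular, each value is the mean reward of a simple cycle.

\section{Existence and construction}
\label{sec:exist}
We first determine what it costs the leader to have a given play followed. We then show that a best play exists, and finally how to compute it.

\subsection{Sustaining a play with incentives}

\begin{lemma}
\label{lem:sustain}
Let $\pi$ be a play.
\begin{enumerate}
\item[(a)] If $\pi$ is the play of an ISP $(\osigma,\oiota)$, then $r_p(\pi)+\iota_p(\pi)\geq\val_p(v)$ for all $p\in F$ and all $v$ on $\pi$.
\item[(b)] If numbers $c_p\geq0$ satisfy $r_p(\pi)+c_p\geq\val_p(v)$ for all $p\in F$ and all $v$ on $\pi$, then $\pi$ is the play of a subgame perfect ISP with $\iota_p(\pi)=c_p$ for all $p\in F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Follower $p$ can comply until $v$ is reached and then switch to $\mu^p$. This gives him at least $\val_p(v)$, by (D1) and because incentives are non-negative.

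(b) Let $r_{\min}$ and $r_{\max}$ be the least and the greatest reward in the game. As long as nobody has deviated from her recommendation, the leader recommends $\pi$ and pays $c_p$ per step to each follower $p$. Afterwards, if $d\in P$ is the latest deviator, she recommends $\mu^d$ to all players. She then pays nothing to $d$, and $r_{\max}-r_{\min}$ per step to every other follower.

Fix a history $h$ and a follower $p$, and suppose that $p$ first leaves the recommended continuation of $h$ at the vertex $v$. From then on he is the latest deviator, so his payoff is at most $\val_p(v)$ by (D2). Complying gives him at least as much. If $h$ contains no deviation, this is the hypothesis. If the latest deviator in $h$ is $p$, it is (D1). Otherwise he receives at least $r_{\min}+(r_{\max}-r_{\min})\geq\val_p(v)$. \qed
\end{proof}

\subsection{Existence of incentive equilibria}
For a walk $W$ with $|W|\geq1$ edges, let $f(W)\in[0,1]^E$ list how often each edge is taken, divided by $|W|$. The mean reward of $p$ on $W$ is then the scalar product $r_p\cdot f(W)$. Call a pair $(Q,u)$ with $u\in Q\subseteq V$ \emph{admissible} if some walk from $v_0$ to $u$ stays in $Q$. For such a pair, let
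\[
X(Q,u)=\text{the closure of }\{f(W) : W\text{ is a walk from $u$ to $u$ in $Q$, }|W|\geq 1\}.
\]
For $x\in X(Q,u)$, define the demand of a follower $p$, his shortfall, and the amount left to the leader by
\begin{gather*}
t_p(Q)=\max_{v\in Q}\val_p(v),\qquad
c_p(Q,x)=\max\{0,\;t_p(Q)-r_p\cdot x\},\\
\Phi(Q,x)=r_l\cdot x-\sum_{p\in F}c_p(Q,x).
\end{gather*}
There are finitely many admissible pairs. Each $X(Q,u)$ is compact, at least one is non-empty because some cycle is reachable, and $\Phi(Q,\cdot)$ is continuous. Hence the following maximum exists:
\[
\opt=\max\{\Phi(Q,x) : (Q,u)\text{ admissible},\ x\in X(Q,u)\}.
\]

\begin{theorem}
\label{thm:exist}
Every MMPG has an incentive equilibrium that is subgame perfect and well behaved. The leader's payoff in it is $\opt$.
\end{theorem}
The theorem is the conjunction of Lemmas~\ref{lem:upper} and~\ref{lem:lower}.

\begin{lemma}
\label{lem:upper}
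No ISP gives the leader more than $\opt$.
\end{lemma}

\begin{proof}
Let $\pi$ be the play of an ISP, $Q$ the set of its vertices, and $u$ a vertex that it visits infinitely often. Let $W_k$ be the part of $\pi$ between the first and the $(k+1)$-st visit to $u$. Some subsequence of $f(W_k)$ converges to a point $x\in X(Q,u)$. A limit inferior is at most the limit along any subsequence, so $r_p(\pi)\leq r_p\cdot x$ for all $p\in P$. Lemma~\ref{lem:sustain}(a) and $\iota_p(\pi)\geq 0$ now give $\iota_p(\pi)\geq c_p(Q,x)$ for all $p\in F$. The leader thus receives at most $\Phi(Q,x)$. \qed
\end{proof}

\begin{lemma}
\label{lem:lower}
Some well behaved subgame perfect ISP gives the leader $\opt$.
\end{lemma}

\begin{proof}
Let $(Q,u)$ and $x$ attain $\opt$. Choose a walk $\alpha$ from $v_0$ to $u$ in $Q$, and walks $W_1,W_2,\ldots$ from $u$ to $u$ in $Q$ with $f(W_k)\to x$. By repeating terms of this sequence, we may assume that $|W_k|=o(k)$. (It suffices to list the $j$-th original term $j\,|W_{j+1}|$ times.) Consider the play
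\[
\pi=\alpha\,W_1W_2W_3\cdots.
\]
The vector $f(W_1\cdots W_k)$ is an average of $f(W_1),\ldots,f(W_k)$ with the weights $|W_i|\geq 1$, so it tends to $x$. A prefix of $\pi$ that ends in $W_{k+1}$ has at most $|\alpha|+|W_{k+1}|=o(|W_1\cdots W_k|)$ further edges. The edge frequencies of $\pi$ therefore converge to $x$, and $r_p(\pi)=r_p\cdot x$ for all $p\in P$. As $\pi$ stays in $Q$, Lemma~\ref{lem:sustain}(b) applies with $c_p=c_p(Q,x)$, and leaves the leader with $\Phi(Q,x)=\opt$. \qed
\end{proof}

\subsection{Construction of incentive equilibria}
To compute $\opt$, we describe $X(Q,u)$ by linear constraints. Let $C$ be the set of edges within the strongly connected component of $u$ in the subgraph induced by $Q$.

\begin{lemma}
\label{lem:flow}
$X(Q,u)$ is the set of all $x\in\mathbb R_{\geq0}^E$ that vanish outside $C$, have $\sum_e x_e=1$, and have equal inflow and outflow at every vertex.
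\end{lemma}

\begin{proof}
These constraints define a rational polytope. It contains the vectors $f(W)$ that define $X(Q,u)$, and hence their closure. Conversely, rational points are dense in the polytope, so it suffices to consider a rational point $x$ of it. Let $y$ be a positive multiple of $x$ with integer entries, and let $w$ count the edges of a closed walk in $C$ that covers $C$. The multigraph with the edge multiplicities $w+ky$ is connected, and its in- and out-degrees agree. By Euler's theorem, it is traversed by a single walk $W_k$ from $u$ to $u$. Then $f(W_k)\to x$, so $x\in X(Q,u)$. \qed
\end{proof}

Maximising $\Phi(Q,\cdot)$ over $X(Q,u)$ thus amounts to the linear program of~\cite{GSTDP16}, which can be solved in polynomial time~\cite{Kha79} once the demands are known:
\begin{equation}
\label{eq:lp}
\begin{gathered}
\text{maximise } r_l\cdot x-\sum_{p\in F}c_p\quad\text{subject to}\\
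x\in X(Q,u),\qquad c_p\geq0\ \text{ and }\ c_p+r_p\cdot x\geq t_p(Q)\ \text{ for all }p\in F.
\end{gathered}
\end{equation}
For a rational solution $x$, the Euler circuits $W_k$ above have length $\Theta(k)$. They satisfy $|W_{k+1}|=o(|W_1\cdots W_k|)$, so the proof of Lemma~\ref{lem:lower} can use them without repetitions. If the solution attains $\opt$, then $\alpha$, $w$, $y$, the $c_p$, and the maps $\mu^p$ form a description of an equilibrium, and this description has polynomial size.

\begin{theorem}
\label{thm:complexity}
\begin{enumerate}
\item[(a)] Given an MMPG and a rational $\theta$, it is NP-complete to decide whether some incentive equilibrium gives the leader at least $\theta$. The answer is the same for subgame perfect incentive equilibria. For rewards in $\{0,1\}$, it is NP-hard to distinguish $\opt=1$ from $\opt\leq0$.
\item[(b)] For a fixed number of players, $\opt$ can be computed in polynomial time from the values $\val_p(v)$. Given also the maps $\mu^p$, so can a description of a subgame perfect incentive equilibrium. Conversely, computing the value of a 2MPG reduces to computing $\opt$ for a game with one follower.
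\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{thm:exist}, both questions ask whether $\opt\geq\theta$. Guess an admissible pair $(Q,u)$ and, for each follower $p$, one successor for every vertex outside $V_p$. Delete the other edges leaving these vertices, and let $t'_p$ be the greatest mean $r_p$-reward of a cycle that is still reachable from $Q$. This number can be computed in polynomial time~\cite{Kar78}. We have $t'_p\geq t_p(Q)$ by (D1), with equality by (D2) if the guess follows $\mu^p$. Accept if~\eqref{eq:lp}, with $t'_p$ in place of $t_p(Q)$, has a solution of value at least $\theta$. Raising the demands cannot raise the optimum, so some guess is accepted if, and only if, $\opt\geq\theta$. Hardness is shown in Appendix~\ref{app:hard}.

(b) For $t\in\prod_{p\in F}\val_p(V)$, let $Q_t=\{v : \val_p(v)\leq t_p\text{ for all }p\in F\}$. If $(Q,u)$ is admissible and $t=(t_p(Q))_{p\in F}$, then $Q\subseteq Q_t$. Passing from $Q$ to $Q_t$ preserves admissibility and the demands, and can only enlarge $X(Q,u)$. It therefore suffices to solve~\eqref{eq:lp} for the admissible pairs $(Q_t,u)$, of which there are at most $|V|^{|P|}$.

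Conversely, given a 2MPG, let the maximiser be the only follower $p$, and let the minimiser be the leader, with $r_l=-r_p$. Then $\Phi(Q,x)\leq-t_p(Q)\leq-\val_p(v_0)$. The play in which both players follow $\mu^p$ is an ISP without incentives by (D1) and (D2). It is eventually periodic and gives the leader $-\val_p(v_0)$. Hence $\opt=-\val_p(v_0)$. \qed
\end{proof}

\section{Discussion}
\label{sec:dis}
Lemmas~\ref{lem:upper} and~\ref{lem:lower} use two properties of the leader's objective: it is continuous in the edge frequencies, and it does not decrease when the mean rewards increase. The shape of the sets $X(Q,u)$ matters only for computation. Example~\ref{ex:limit} shows that the closure in their definition cannot be omitted.

By Theorem~\ref{thm:complexity}(b), faster algorithms for 2MPGs, such as the recently announced quasipolynomial one~\cite{OAI26}, carry over to games with a fixed number of players. We have not revisited the secure $\varepsilon$-equilibria or the experiments of~\cite{GSTDP16}.

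\appendix
\section{Complexity}
\label{app:hard}
We prove the hardness claim of Theorem~\ref{thm:complexity}(a) by a reduction from SAT. Each literal is represented by a whole team of followers, so that compensating them for one conflict uses up the leader's entire reward.

\begin{proof}
Let $\varphi=K_1\wedge\cdots\wedge K_m$ be a conjunction of $m\geq1$ non-empty clauses. For each variable of $\varphi$ and each of its two literals $\lambda$, introduce a \emph{team} of $m$ followers. The leader owns a sink $s$ and vertices $z_1,\ldots,z_m$, where $z_1$ is initial and $z_{m+1}$ stands for $z_1$. For each literal $\lambda$ of $K_j$, add a fresh \emph{$\lambda$-path} of $m+1$ edges from $z_j$ to $z_{j+1}$. Each member of team $\lambda$ owns one of its $m$ inner vertices, and each inner vertex also has an edge to $s$. All rewards are $1$, with two exceptions: the self-loop at $s$ gives $0$ to the leader, and the edges of a $\lambda$-path give $0$ to the members of team $\neg\lambda$. The game can be built in polynomial time.

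Suppose that $\varphi$ has a satisfying assignment. Let the leader always choose the path of a true literal, let nobody move to $s$, and let all incentives be $0$. Only members of the teams of true literals get to move, and they receive the maximal payoff $1$. This is an ISP in which the leader receives $1$ as well, so $\opt=1$.

Suppose that $\varphi$ is unsatisfiable, and let $\pi$ be the play of an ISP. If $\pi$ enters $s$, the leader receives at most $0$. Otherwise $\pi$ consists of rounds of $m(m+1)$ edges, each of which selects one literal from every clause. Let $A$ be the set of followers who own a vertex on $\pi$. By unsatisfiability, every round selects both $\lambda$ and $\neg\lambda$ for some $\lambda$. The $m$ members of team $\neg\lambda$ then belong to $A$, and each of them receives $0$ on the $m+1$ edges of a $\lambda$-path. In every round, the total reward of $A$ is thus at most $|A|-1$ per edge on average. Since the limit inferior is superadditive,
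\[
\sum_{p\in A}r_p(\pi)\leq|A|-1.
\]
Each $p\in A$ has the value $1$ at his own vertices, from which he can move to $s$. Lemma~\ref{lem:sustain}(a) therefore gives $\sum_{p\in A}\iota_p(\pi)\geq1$. As $r_l(\pi)=1$, the leader again receives at most $0$. Hence $\opt\leq0$. \qed
\end{proof}

\end{document}
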